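# Hermite zeros and the optimal thresholds of an array of bithreshold elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a summing array of $N$ bithreshold elements with independent Gaussian noises, and maximize the normalized power norm $C_1$ over all $N$ thresholds separately. Let $\epsilon$ be the ratio of the standard deviations of signal and noise. Suppose that the input is sub-Gaussian and takes infinitely many values, that $\epsilon\to0$, and that $\epsilon^{-(8k-2)}\ll N\ll\epsilon^{-(8k+2)}$. We prove that every optimal array then consists of exactly $k$ groups of identical elements. In units of the noise, their thresholds tend to the positive zeros of the Hermite polynomial $He_{2k}$. We also determine the limiting optimum between these windows and the points at which new groups appear. For a fixed input and $N\to\infty$ we find the least value of $1-C_1^2$ with its sharp constant. Its order is $N^{-1}\sqrt{\log N}$ for Gaussian inputs, and $N^{-1}\sqrt{\log N/\log\log N}$ for bounded inputs with a density bounded below on some interval.

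## I. Introduction

Noisy threshold devices connected in parallel can transmit a signal far more faithfully than any one of them. This effect underlies the suprathreshold stochastic resonance found by Stocks [1]. A standard measure of fidelity is the normalized power norm $C_1$ of Collins *et al.* [2], which is the correlation coefficient between input and output.

Sato, Ueda and Munakata [3] analyzed a summing array of three-level, or bithreshold, elements. Their model gives each element its own threshold, but their analysis takes the thresholds equal and the response linear. They report an optimal threshold of 0.63 noise standard deviations. (The maximizer of their formula is, more precisely, 0.612, the three-level quantization threshold of Cox and Max [4].) Enlarging the array averages the noise away but leaves the nonlinear distortion. We therefore ask how large the array can be before equal thresholds stop being optimal, and what replaces them.

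For single-threshold elements, McDonnell *et al.* [5] found numerically that optimal thresholds gather at a few points, whose number changes through bifurcations. They saw this for the mutual information and also for the correlation coefficient. Related studies of neural population codes are Refs. [6,7]. Designers of stochastic flash converters divide their comparators into shifted groups to straighten the response [8,9].

The closest mathematical work is that of Polyanskiy and Wu [10]. They showed that measures on $[-a,a]$ approximate the Gaussian Laplace transform on the unit disk with best error $e^{-\Theta(a^2\log a)}$. They also built "super-flat" Gaussian mixtures by reweighting the Gauss–Hermite rule. Our Hermite designs are those mixtures, and their rate anticipates the order of our result for bounded inputs. Their problem has no output noise, and they obtain neither exact optimizers nor sharp constants.

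We solve the problem of maximizing $C_1$ in two asymptotic regimes. Theorem 1 treats weak inputs, with $N$ at most a power of $1/\epsilon$. It shows that 0.612 is the first step of an infinite staircase of optimal designs, and that the steps do not depend on the waveform. The clustering is exact: at finite $N$ the elements of a group have equal thresholds. This proves, for bithreshold elements and weak inputs, the kind of cascade observed in Ref. [5]. Theorem 2 treats larger arrays with Gaussian or suitable bounded inputs, and gives the sharp decay of $1-C_1^2$.

Section II defines the array. Section III contains the theorems and their proofs. Section IV evaluates the first few designs, and Sec. V summarizes.

## II. Model

Signals and thresholds are measured in units of the noise standard deviation. The input is $\zeta=\epsilon S$, where the law of $S$ is the distribution over time of the normalized waveform. We assume throughout that this law is fixed, has infinite support, and satisfies
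$$\mathbb ES=0,\qquad \mathbb ES^2=1,\qquad \mathbb Ee^{cS^2}<\infty\ \text{ for some }c>0 .$$

Let $\xi,\xi_1,\dots,\xi_N$ be standard Gaussian variables, independent of each other and of $S$. An element with threshold $\lambda$ has the characteristic $y_\lambda(x)=\operatorname{sgn}(x)\mathbf 1_{|x|>\lambda}$. The output and the normalized power norm are
$$Y_N=\frac1N\sum_{i=1}^N y_{\lambda_i}(\zeta+\xi_i),\qquad C_1=\operatorname{Corr}(\zeta,Y_N).\tag{1}$$
We allow $\lambda_i\in[0,\infty]$, not all infinite. An array is *optimal* if it maximizes $C_1$ for the given $N$ and $\epsilon$. Its *design* is the probability measure $\mu=N^{-1}\sum_i\delta_{\lambda_i}$.

## III. Theoretical analysis

Let $\phi$ be the standard Gaussian density, $Q$ its upper tail, and $G=2\phi$ the gain of Ref. [3]. We write $He_j$ for the monic Hermite polynomials orthogonal with respect to $\phi$. For a measure $\rho$, $\rho(f)$ is the integral of $f$ and $|\rho|$ is the total mass. The positive constants $c,C$ may change from line to line.

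### A. The noise figure

Given $\zeta=x$, the output of an element has mean and variance
$$m_\lambda(x)=Q(\lambda-x)-Q(\lambda+x),\qquad v_\lambda(x)=Q(\lambda-x)+Q(\lambda+x)-m_\lambda(x)^2 .$$
Let $\|\cdot\|$ be the $L^2$ norm of functions of $S$, and let $\Pi$ project onto the orthogonal complement of $1$ and $S$. Define the gain, distortion and noise of an element by
$$g_\lambda=\epsilon^{-2}\,\mathbb E[\zeta m_\lambda(\zeta)]\in[0,1],\qquad r_\lambda=\Pi m_\lambda(\zeta),\qquad V_\lambda=\mathbb Ev_\lambda(\zeta).$$
A measure in the subscript denotes integration over $\lambda$. Since $\operatorname{Var}Y_N=\epsilon^2g_\mu^2+\|r_\mu\|^2+V_\mu/N$, we have exactly
$$C_1^{-2}=1+\frac{K(\mu)}{N\epsilon^2},\qquad K(\mu)=\frac{V_\mu+N\|r_\mu\|^2}{g_\mu^2}.\tag{2}$$
We call $K$ the noise figure and write $K_{\min}$ for its minimum over arrays. Averaging the unquantized inputs would give $K=1$. Equation (2) defines $K(\mu)$ for every probability measure on $[0,\infty]$ other than $\delta_\infty$.

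**Lemma 1.** *Suppose that $\epsilon$ is sufficiently small, or that $S$ and $\epsilon$ are bounded, or that $S$ is Gaussian and $\epsilon$ is fixed. Then $K(\mu)\ge c\,g_\mu^{-1/2}$. In particular, optimal arrays exist.*

*Proof.* By Jensen's inequality it suffices to show that $V_\lambda\ge cg_\lambda^{3/2}$. We use $v_\lambda(x)\ge Q(\lambda-x)Q(x-\lambda)$.

In the first two cases, $m_\lambda'(x)\le e^{-0.4\lambda^2+2x^2}$ gives $g_\lambda\le Ce^{-0.4\lambda^2}$. Restricting $\zeta$ to a fixed bounded interval gives $V_\lambda\ge ce^{-0.6\lambda^2}$.

In the third case, $g_\lambda=\mathbb Em_\lambda'(\zeta)\le e^{-\lambda^2/[2(1+\epsilon^2)]}$. Restricting $\zeta$ to $[t\lambda-1,t\lambda]$, with $t=\epsilon^2/(1+\epsilon^2)$, gives $V_\lambda\ge e^{-\lambda^2/[2(1+\epsilon^2)]-C(1+\lambda)}$.

Existence follows from compactness of $[0,\infty]^N$. ∎

### B. A reduced problem

It is convenient to use the variable $u=\lambda^2$. Let $\gamma$ be the law of $\xi^2$. Its monic orthogonal polynomials $p_j(u)=He_{2j}(\sqrt u)$ satisfy
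$$up_j=p_{j+1}+(4j+1)p_j+2j(2j-1)p_{j-1},\qquad \gamma(p_j^2)=(2j)! .\tag{3}$$
Let $\gamma_k$ be the $k$-point Gauss rule of $\gamma$. It is the probability measure on the zeros $u_1<\dots<u_k$ of $p_k$ that agrees with $\gamma$ on polynomials of degree at most $2k-1$. Put
$$a(u)=\frac{2Q(\sqrt u)}{G(\sqrt u)}=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-ut^2/2}}{1+t^2}\,dt,\qquad b(u)=\frac1{G(\sqrt u)}=\sqrt{\frac\pi2}\,e^{u/2}.\tag{4}$$
The integral is Craig's formula for $Q$ [11]. It shows that all even-order derivatives of $a$, like those of $b$, are positive on $(0,\infty)$, and that $a'(0+)=-\infty$.

Fix an integer $n\ge0$ and a number $\tau\ge0$. Call a probability measure $\nu$ on $[0,\infty)$ *admissible* if $\nu(b)<\infty$ and $\nu(p_1)=\dots=\nu(p_n)=0$. The reduced problem is to minimize, over admissible $\nu$,
$$\mathcal K(\nu)=\nu(a)\,\nu(b)+\tau\,\nu(p_{n+1})^2 .\tag{5}$$
We denote the minimum by $K_{n,\tau}$. As Sec. III C will show, the constraints cancel the distortion of orders $3,5,\dots,2n+1$, and the last term is the cost of the next order.

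Let $\hat a(u)$ and $\hat b(u)$ be the divided differences of $a$ and $b$ at the points $u_1,u_1,\dots,u_k,u_k,u$, and define
$$T_k(u)=\frac{\gamma_k(b)\,\hat a(u)+\gamma_k(a)\,\hat b(u)}{2\,(2k)!},\qquad \tau_k=\min_{u\ge0}T_k(u).\tag{6}$$
The function $T_k$ is continuous, positive and tends to infinity, so $\tau_k>0$.

**Proposition 1.** *The reduced problem has a unique minimizer $\nu_{n,\tau}$.*

1. *If $n=2k-2$, it has $k$ atoms, located at the zeros of $p_k+\theta p_{k-1}$ for some $\theta>0$.*
2. *If $n=2k-1$, it equals $\gamma_k$ for $\tau\le\tau_k$ and has $k+1$ atoms for $\tau>\tau_k$.*
3. *It depends continuously on $\tau$ and tends to $\nu_{n+1,0}$ as $\tau\to\infty$. Moreover $K_{n,0}<K_{n+1,0}$.*

*Proof. Reduction to finitely many atoms.* We use Markov's extremal argument [12]. Let $\ell=\lceil n/2\rceil+1$, so that $2\ell-1\ge n+1$. If $\nu$ has more than $\ell$ support points, replace it by its own $\ell$-point Gauss rule. This preserves the constraints and the last term of (5). The Hermite interpolants of $a$ and $b$ at the doubled nodes lie strictly below these functions off the nodes. Hence both $\nu(a)$ and $\nu(b)$ strictly decrease, and only measures with at most $\ell$ atoms need be considered.

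Such a measure is given by $\nu(f)=f(J)_{00}$, where $J$ is a symmetric tridiagonal $\ell\times\ell$ matrix with nonnegative off-diagonal entries. The constraints force its entries to be those of the recurrence (3), with the following exceptions.

- For $n=2k-2$, the last diagonal entry $\alpha$ is free, and $\nu(p_{n+1})=(2k-2)!\,(\alpha-4k+3)$.
- For $n=2k-1$, the last diagonal entry $\alpha$ and the last off-diagonal entry $\sqrt\beta$ are free, and $\nu(p_{n+1})=(2k-2)!\,\beta-(2k)!$. The value $\beta=0$ gives $\gamma_k$.

*Existence and uniqueness.* The product $\nu(a)\nu(b)$ is not convex in $\nu$. We show that it has enough convexity in the entries of $J$, by an argument in the spirit of Kingman [13]. The Dyson expansion reads
$$(e^{\eta J})_{00}=\sum \eta^d\prod_{l=1}^dJ_{i_{l-1}i_l}\int_{t_l\ge0,\ t_0+\dots+t_d=1}\exp\Big(\eta\sum_{l=0}^d t_lJ_{i_li_l}\Big)dt ,$$
where the sum runs over nearest-neighbor walks $0=i_0,\dots,i_d=0$. Every edge is crossed an even number of times, so every term is nonnegative for either sign of $\eta$.

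Insert this in (4), with $\eta=-t^2/2$ and $\eta=1/2$. The resulting expression for $\nu(a)\nu(b)$ is infinite exactly when $\nu$ has a negative atom. We may therefore let $\alpha$ range over $\mathbb R$.

For even $n$, this expression is the two-sided Laplace transform in $\alpha$ of a positive measure that charges both open half-lines. It is lower semicontinuous, strictly convex where finite, and tends to infinity as $\alpha\to\pm\infty$. The last term of (5) is convex in $\alpha$, so there is a unique minimizer.

For odd $n$, the expression is $\gamma_k(a)\gamma_k(b)+\sum_{j\ge1}\beta^jF_j(\alpha)$, where each $F_j$ is a Laplace transform of the same kind. For $\beta>0$ let
$$H(\beta)=\min_\alpha\sum_{j\ge1}\beta^{j-1}F_j(\alpha).$$
This is finite, since $J$ is positive definite for large $\alpha$. The minimum is attained at a unique $\alpha$, and $H$ is positive and strictly increasing.

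By Hölder's inequality the logarithm of the sum is jointly convex in $(\log\beta,\alpha)$. Hence $\log H$ is convex in $\log\beta$. For each $\beta_0>0$ there is therefore $\sigma>0$ with
$$\beta H(\beta)\ge\beta_0H(\beta_0)(\beta/\beta_0)^{1+\sigma}\qquad\text{for all }\beta>0 .$$
Thus $\beta H(\beta)$ has a strictly convex minorant touching it at each point, and is itself strictly convex. It tends to $0$ at $0$ and to infinity at infinity. The last term of (5) is convex in $\beta$, so again there is a unique minimizer.

*Part 1.* The characteristic polynomial of $J$ is $p_k+\theta p_{k-1}$, with $\theta=4k-3-\alpha$. By convexity it suffices to show that $\partial_\alpha[\nu(a)\nu(b)]>0$ at $\theta=0$, where $\nu=\gamma_k$. Consider there the functionals
$$f\mapsto\partial_\alpha\nu(f),\qquad f\mapsto\gamma_k\big(2uf'+(1-u)f\big).$$
Both depend only on the values $f(u_i)$ and $f'(u_i)$. Both vanish on polynomials of degree at most $2k-2$; for the second this follows from $\gamma(2uf'+(1-u)f)=0$. On $u^{2k-1}$ they equal $(2k-2)!$ and $(2k)!$. Hence they are positive multiples of each other.

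The operator $2u\partial_u+1-u$ maps $b$ to $b$ and $a$ to $a-\sqrt u$. So the derivative has the sign of $2\gamma_k(a)-\gamma_k(\sqrt u)$. By Jensen's inequality this is at least $2a(1)-1=0.31\ldots>0$.

*Part 2.* For admissible $\nu$, Hermite interpolation gives $\nu(a)=\gamma_k(a)+\nu(p_k^2\hat a)$, and likewise for $b$. Also $\nu(p_{2k})=\nu(p_k^2)-(2k)!$. Therefore
$$\mathcal K(\nu)-\mathcal K(\gamma_k)=2(2k)!\,\nu\big(p_k^2(T_k-\tau)\big)+\nu(p_k^2\hat a)\,\nu(p_k^2\hat b)+\tau\,\nu(p_k^2)^2 .\tag{7}$$
For $\tau\le\tau_k$ this is nonnegative.

For $\tau>\tau_k$, choose $\alpha>0$, different from every $u_i$, with $T_k(\alpha)<\tau$. As $\beta\to0$ the atoms of $\nu$ are $u_i+O(\beta)$ and $\alpha+O(\beta)$, and $\nu(p_k^2)=(2k-2)!\,\beta$. So $\beta^{-1}p_k^2\nu\to(2k-2)!\,\delta_\alpha$, and (7) is negative for small $\beta$. The minimizer thus has $\beta>0$ and $k+1$ atoms.

*Part 3.* Since $a\ge cb^{-1/2}$, Jensen's inequality gives $\mathcal K(\nu)\ge c\,\nu(b)^{1/2}$. Also $K_{n,\tau}\le K_{n+1,0}$. Hence the minimizers have uniformly bounded $\nu(b)$, and along subsequences they converge weakly with all moments.

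By lower semicontinuity, a limit as $\tau\to\tau'$ solves the problem $(n,\tau')$, or the problem $(n+1,0)$ if $\tau'=\infty$. Uniqueness gives the convergence statements. Finally $\nu_{n,0}(p_{n+1})\ne0$ by parts 1 and 2, so the next constraint strictly raises the minimum. ∎

### C. Weak signals

The functions $e_j=\Pi S^{2j+1}/(2j+1)!$, $j\ge1$, are linearly independent because $S$ has infinite support. Let $\kappa_n>0$ be the squared distance from $e_{n+1}$ to the span of $e_1,\dots,e_n$. For Gaussian $S$ it is $1/(2n+3)!$.

With $\nu=\nu_{n,\tau}$, let $\mu_{n,\tau}$ be the probability measure that gives the threshold $\sqrt u$ the weight $b(u)\nu(\{u\})/\nu(b)$.

**Theorem 1.** *Let $\epsilon\to0$ and $\kappa_nN\epsilon^{4n+6}\to\tau<\infty$. If $n\ge1$, assume also that $N\epsilon^{4n+2}\to\infty$. Then $K_{\min}\to K_{n,\tau}$, and the designs of optimal arrays converge weakly to $\mu_{n,\tau}$.*

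*Suppose in addition that $(n,\tau)$ is not one of the critical points $(2k-1,\tau_k)$. Then, for all sufficiently small $\epsilon$, every optimal array has exactly as many distinct thresholds as $\mu_{n,\tau}$ has atoms, and these thresholds converge to the atoms.*

In particular, take $n=2k-1$ and $\tau=0$. If $\epsilon^{-(8k-2)}\ll N\ll\epsilon^{-(8k+2)}$, there are exactly $k$ groups. Their thresholds tend to the positive zeros $z_i$ of $He_{2k}$, and their sizes become proportional to $e^{z_i^2/2}/He_{2k}'(z_i)^2$.

*Proof.* Put $h_j(\lambda)=G^{(2j)}(\lambda)=G(\lambda)p_j(\lambda^2)$. All derivatives of $Q$ are bounded, $m_\lambda$ is odd and $v_\lambda$ is even. Taylor's formula therefore gives
$$g_\lambda=G(\lambda)+O(\epsilon^2),\qquad V_\lambda=2Q(\lambda)+O(\epsilon^2),\qquad r_\lambda=\sum_{j=1}^{n+1}\epsilon^{2j+1}h_j(\lambda)e_j+O(\epsilon^{2n+5}).\tag{8}$$
These estimates are uniform in $\lambda$ and remain valid after two differentiations in $\lambda$. Note that $\sqrt N\epsilon^{2n+5}=O(\epsilon^2)$.

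*Upper bound.* Let $\sum_{j\le n}c_je_j$ be the projection of $e_{n+1}$ on the span of $e_1,\dots,e_n$. A nonzero combination of $h_1,\dots,h_n$ has integral zero over $[0,\infty)$, so it changes sign. The vectors $(h_1(\lambda),\dots,h_n(\lambda))$ therefore generate $\mathbb R^n$ as a convex cone, and finitely many of them suffice.

We can thus add to $\mu_{n,\tau}$ a positive measure of mass $O(\epsilon^2)$, carried by a fixed finite set, so that the sum $\mu$ satisfies
$$\mu(h_j)=-c_j\,\epsilon^{2(n+1-j)}\mu_{n,\tau}(h_{n+1}),\qquad1\le j\le n .$$
By (8), $N\|r_\mu\|^2\to\tau\mu_{n,\tau}(h_{n+1})^2$. After normalizing $\mu$ we get $K(\mu)\to K_{n,\tau}$.

For $n=0$, $\mu$ is a single atom and is already the design of an array. For $n\ge1$ we have $N\to\infty$. Rounding the weights to multiples of $1/N$ then changes $g_\mu$, $V_\mu$ and $\sqrt Nr_\mu$ by $O(N^{-1/2})$.

*Lower bound.* Take any probability measures $\mu$ with $K(\mu)$ bounded, and a subsequence converging weakly on $[0,\infty]$ to $\mu_\infty$. Lemma 1 gives $\mu_\infty(G)>0$. Let $\nu$ be the image of $G\mu_\infty/\mu_\infty(G)$ under $\lambda\mapsto\lambda^2$.

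Since $\sqrt N\|r_\mu\|$ is bounded and the $e_j$ are linearly independent, each $\sqrt N\epsilon^{2j+1}\mu(h_j)$ in (8) is bounded. Hence $\nu(p_j)=0$ for $1\le j\le n$, and $\nu$ is admissible. Projecting $r_\mu$ orthogonally to $e_1,\dots,e_n$ gives
$$\liminf K(\mu)\ge\frac{\nu(a)\nu(b)}{\mu_\infty([0,\infty))}+\tau\,\nu(p_{n+1})^2\ge K_{n,\tau}.$$
By Proposition 1, equality forces $\mu_\infty=\mu_{n,\tau}$. This proves the first assertion.

*Exact clustering.* We use an exchange argument of the kind familiar in optimal design [14]. Let $\mu$ be the design of an optimal array, and set
$$U(\lambda)=V_\lambda+V_\mu+2N\langle r_\mu,r_\lambda\rangle-2K_{\min}\,g_\mu g_\lambda .$$
Then $\mu(U)=0$. The quantity $V_{\mu'}+N\|r_{\mu'}\|^2-K_{\min}g_{\mu'}^2$ is nonnegative for every array $\mu'$ and vanishes at $\mu$. Moving the single threshold $\lambda_i$ to $\lambda$ therefore gives
$$U(\lambda_i)\le U(\lambda)+\|r_\lambda-r_{\lambda_i}\|^2 .\tag{9}$$
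The last term is $O(\epsilon^6)$. Averaging (9) over $i$ gives $U\ge-C\epsilon^6$ everywhere. Averaging it over $\lambda$ with respect to $\mu$ gives $U(\lambda_i)\le C\epsilon^6$ for all $i$. The last term is also $O((\lambda-\lambda_i)^2)$, so $U'(\lambda_i)=0$ whenever $0<\lambda_i<\infty$.

By (8), uniformly and with two derivatives,
$$U(\lambda)=2Q(\lambda)+V_\mu-G(\lambda)P(\lambda^2)+O(\epsilon^2),$$
where
$$P=2K_{\min}g_\mu-2N\sum_{j=1}^{n+1}\epsilon^{2j+1}\langle r_\mu,e_j\rangle\,p_j .$$
We have $G(\lambda)P(\lambda^2)\le C$ and $\gamma(P)=2K_{\min}g_\mu\ge0$. It follows that the coefficients of $P$ are bounded. Otherwise a normalized limit would be a nonzero polynomial, nonpositive on $[0,\infty)$, with nonnegative $\gamma$-integral.

Pass to a subsequence along which $P$ converges, and keep the name $P$ for the limit. Put $\nu=\nu_{n,\tau}$, $A=\nu(a)$ and $B=\nu(b)$, so that $g_\mu\to1/B$ and $V_\mu\to A/B$. Then $U$ converges uniformly, with two derivatives, to
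$$U_\infty(\lambda)=G(\lambda)W(\lambda^2),\qquad W=a+\frac AB\,b-P .$$
Here $W\ge0$, $\nu(W)=0$ and $U_\infty(\infty)=A/B>0$. Also $W(0)>0$, because $W\ge0$ and $W'(0+)=-\infty$. Each atom of $\nu$ is thus a positive zero of $W$ of multiplicity at least two.

We claim that these zeros are exactly double and that there are no others. If $\nu$ has $\ell=\lceil n/2\rceil+1$ atoms, this follows from Rolle's theorem, since $\deg P<2\ell$ and hence $W^{(2\ell)}>0$.

The remaining case is $n=2k-1$, $\tau<\tau_k$ and $\nu=\gamma_k$. Here
$$\gamma_k(P)=2A,\qquad \gamma(P)=\frac{2K_{n,\tau}}B=2A+\frac{2\tau\,((2k)!)^2}B .$$
The difference $\gamma(P)-\gamma_k(P)$ is $(2k)!$ times the coefficient of $u^{2k}$ in $P$. That coefficient is therefore $2\tau(2k)!/B$. Taking divided differences gives
$$W=\frac{2(2k)!}B\,p_k^2\,(T_k-\tau),$$
and the claim follows from $T_k>\tau$.

Since $\max_iU_\infty(\lambda_i)\to0$, all thresholds eventually lie in arbitrarily small fixed intervals around the atoms of $\mu_{n,\tau}$. On each interval $U''>0$, so $U'$ vanishes at most once and all thresholds in it coincide. Each interval is occupied, by weak convergence. Every subsequence has a further subsequence to which this argument applies, which completes the proof. ∎

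### D. Large arrays

We now let $N\to\infty$ in one of two settings.

*Gaussian case.* $S$ is Gaussian and $\epsilon$ is fixed. With $\omega=\sqrt{1+2\epsilon^2}$, put
$$L^2=\frac{2\omega\log N}{\log[(\omega+1)/(\omega-1)]}.\tag{10}$$

*Bounded case.* $S$ is bounded, and its law dominates a positive multiple of Lebesgue measure on some interval. The amplitude $\epsilon$ is bounded and may depend on $N$, provided that
$$L^2=\frac{2\log N}{\log(\epsilon^{-2}\log N)}\to\infty.\tag{11}$$

Every nonconstant, continuously differentiable periodic waveform with uniformly distributed phase has such a law. If $L$ in (11) stays bounded, then $\epsilon\to0$ and $N$ is at most a power of $1/\epsilon$, so Theorem 1 applies along subsequences.

The constant in the next theorem is
$$\bar V=\int_0^\infty V_\lambda\,d\lambda=\mathbb E|\zeta+\xi|-\mathbb E\Big|\zeta+\frac{\xi}{\sqrt2}\Big|+\frac1{\sqrt\pi}.\tag{12}$$
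The second equality follows from $\int_0^\infty y_\lambda(x)y_\lambda(x')\,d\lambda=(|x+x'|-|x-x'|)/2$.

**Theorem 2.** *In both cases $K_{\min}\sim\bar VL$. For optimal arrays, the empirical distribution of $\lambda_1/L,\dots,\lambda_N/L$ converges to the uniform distribution on $[0,1]$. In particular, for fixed $\epsilon$,*
$$1-\max C_1^2\sim\frac{\bar VL}{N\epsilon^2}.$$

The proof needs two lemmas. Let $\chi_j$ be the orthonormal Hermite functions on $\mathbb R$, with $\chi_0(t)\propto e^{-t^2/2}$. They satisfy $|\chi_j|\le1$. On the span of $\chi_0,\dots,\chi_j$, multiplication by $t$ and differentiation have $L^2$ norm $O(\sqrt{j+1})$, and consequently $\int|\chi_j|=O(\sqrt{j+1})$. Mehler's formula [15] states that, for $0<w<1$,
$$\sum_jw^j\chi_j(t)\chi_j(t')=\frac1{\sqrt{\pi(1-w^2)}}\exp\frac{4wtt'-(1+w^2)(t^2+t'^2)}{2(1-w^2)}.\tag{13}$$

Let $\mathcal E_k$ be the span of $\chi_0,\chi_2,\dots,\chi_{4k-2}$, which is also the span of $h_0,\dots,h_{2k-1}$. Let $\rho_k$ give the point $z_i=\sqrt{u_i}$ the mass $b(u_i)\gamma_k(\{u_i\})$. Exactness of the Gauss rule says that
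$$\rho_k(f)=\int_0^\infty f\,d\lambda\qquad(f\in\mathcal E_k).\tag{14}$$

**Lemma 2.** *As $k\to\infty$, $z_k\sim|\rho_k|\sim\sqrt{8k}$. The gaps between $0,z_1,\dots,z_k$ are $O(k^{1/6})$, and $\rho_k([0,\lambda])\le C(1+\lambda)$. For each $i$ there are $f_i^\pm\in\mathcal E_k$ such that*
$$f_i^-\le\mathbf 1_{[0,z_i]}\le f_i^+\ \text{ on }[0,\infty),\qquad \int_0^\infty f_i^\pm=z_i+O(k^{1/6}),\qquad\int_0^\infty|f_i^\pm|\le Ck^2 .$$

*Proof.* We use the Posse–Markov–Stieltjes construction [16]. Let $Z(u)=\prod_{l>i}(u_l-u)^2$. All derivatives of $b/Z$ are positive on $[0,u_i]$. Let $P$ be its interpolation polynomial at $u_1,u_1,\dots,u_{i-1},u_{i-1},u_i$. The remainder formula gives $P\ge b/Z$ for $u\le u_i$, and Newton's form gives $P\ge0$ for $u\ge u_i$. Take $f_i^+(\lambda)=G(\lambda)(ZP)(\lambda^2)$.

For $f_i^-$, replace $Z$ by $(u_i-u)Z$ and omit the node $u_i$, with $f_1^-=0$. The same reasoning gives $f_i^-\le\mathbf 1_{[0,z_i)}$. Both bounds are equalities at every $z_l$, so by (14)
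$$\int_0^\infty f_i^-=\rho_k([0,z_i))\le z_i\le\rho_k([0,z_i])=\int_0^\infty f_i^+ .\tag{15}$$

The formula for the Gauss–Hermite weights gives $\rho_k(\{z_i\})=\psi'(z_i)^{-2}$, where $\psi=He_{2k}\sqrt{\phi/(2k)!}$. This function solves $\psi''+\Omega\psi=0$ with $\Omega=2k+\frac12-\frac14\lambda^2$. By Theorem 6.32 of Ref. [15], $z_k=\sqrt{8k+2}-(c+o(1))k^{-1/6}$ with $c>0$. Hence $\Omega\ge ck^{1/3}$ on $[0,z_k]$.

On that interval $\psi^2+\psi'^2/\Omega$ has derivative $-\Omega'\psi'^2/\Omega^2\ge0$. Its value at $0$ is $\phi(0)\binom{2k}k4^{-k}\ge ck^{-1/2}$. Therefore $\rho_k(\{z_i\})\le C\sqrt k/\Omega(z_i)$. This is $O(k^{1/6})$ for all $i$ and $O(1)$ for $z_i\le\sqrt k$. With (15), it proves everything except the bound on $\int|f_i^-|$.

Regard $f=f_i^-$ as an even function on $\mathbb R$, with Lebesgue norms $\|f\|_1$ and $\|f\|_2$. Then $\|\lambda f\|_2\le C\sqrt k\|f\|_2\le Ck\|f\|_1$. By the Cauchy–Schwarz inequality, $\int_{|\lambda|>X}|f|\le\frac14\|f\|_1$ for some $X=O(k^2)$. Since $\int f\ge0$ and $f\le1$,
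$$\|f\|_1\le2\int\max(f,0)\le4X+\tfrac12\|f\|_1 .$$
Thus $\|f\|_1\le8X$. ∎

Put $s=\sqrt\omega$ in the Gaussian case and $s=1$ in the bounded case, and let $k_*=L^2/(8s^2)$. Then $k_*\to\infty$ and $k_*=O(\log N)$. For a finite measure $\rho$ define
$$\Delta_j=\int_0^\infty\chi_{2j}(\lambda/s)\,[\rho(d\lambda)-d\lambda],\qquad R(x)=m_\rho(x)-x .$$
The next lemma says that bringing the distortion down to the noise level requires about $2k_*$ of the $\Delta_j$ to be small.

**Lemma 3.** *Fix $\delta\in(0,1)$, and let $\rho$ be positive measures with $|\rho|\le k_*^3$.*

1. *If $\Delta_j=0$ for all $j<2(1+\delta)k_*$, then $\|R(\zeta)\|=o(\epsilon N^{-1/2})$.*
2. *If $g_\rho=1$ and $N\|r_\rho\|^2\le k_*$, then for large $N$ we have $|\Delta_j|\le e^{-ck_*}$ for all $j<2(1-\delta)k_*$.*

*Proof in the Gaussian case.* Let $q=(\omega-1)/(\omega+1)$, so that $N=q^{-4k_*}$, and let $s'=\sqrt2\,\epsilon/s$. For $w=\sqrt q$, $t=\lambda/s$ and $t'=x/s'$, the right side of (13) is a constant multiple of $\phi(\lambda-x)e^{-x^2/(4\epsilon^2)}$. Since
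$$R'(x)=\int_0^\infty[\phi(\lambda-x)+\phi(\lambda+x)]\,[\rho(d\lambda)-d\lambda],$$
we obtain
$$e^{-x^2/(4\epsilon^2)}R'(x)=c\sum_jq^j\Delta_j\,\chi_{2j}(x/s').\tag{16}$$

We always have $|\Delta_j|\le k_*^3+C\sqrt{j+1}$. In part 1, Parseval's identity therefore gives $\|R'(\zeta)\|^2\le Ck_*^6N^{-1-\delta}$. Since $R$ is odd, the Gaussian Poincaré inequality gives $\|R(\zeta)\|\le\epsilon\|R'(\zeta)\|$.

In part 2, $r_\rho=R(\zeta)$. Multiply (16) by $\chi_{2j}(x/s')$, integrate by parts and use the Cauchy–Schwarz inequality. This gives $q^j|\Delta_j|\le C\sqrt{j+1}\,\|r_\rho\|$, and hence $|\Delta_j|\le Ck_*N^{-\delta/2}$ in the stated range.

*Proof in the bounded case.* Let $q=\epsilon^2/k_*$, which tends to $0$. By (11), $\log(1/q)\sim\log(\epsilon^{-2}\log N)$, so $N=q^{-(4+o(1))k_*}$. Factors $e^{O(k_*)}$ and $\epsilon^{\pm1}$ are of the form $q^{o(k_*)}$. The Taylor series of $R$ gives
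$$R(\epsilon S)=\epsilon\sum_{j\ge0}d_jt_jS^{2j+1},\qquad d_j=\frac{\rho(h_j)-\int_0^\infty h_j}{\sqrt{(2j)!}},\qquad t_j=\frac{\epsilon^{2j}}{(2j+1)\sqrt{(2j)!}} .$$

Fourier inversion gives $|h_j|\le(2j-1)!!\le\sqrt{(2j)!}$, so $|d_j|\le k_*^3+1$. By Stirling's formula, $t_j\le(2q)^j$ for $j\ge k_*$, and $t_j\ge q^je^{-Ck_*}$ for $j\le2k_*$. Since $S$ is bounded, for fixed $\sigma\ge1$ the terms with $j\ge\sigma k_*$ contribute at most $q^{(\sigma+o(1))k_*}$ in absolute value.

In part 1, $d_j=0$ for $j<2(1+\delta)k_*$, and the assertion follows by taking $\sigma=2+2\delta$.

In part 2, $r_\rho=R(\zeta)-\mathbb ER(\zeta)$ has norm at most $q^{(2+o(1))k_*}$. The same bound holds for the polynomial in $S$ obtained by discarding the terms with $j\ge2k_*$. On a fixed interval, the coefficients of a polynomial of degree $d$ are at most $C^{d+1}$ times its $L^2$ norm, as one sees by expanding in Legendre polynomials. Our assumption on $S$ therefore gives, uniformly for $j<2k_*$,
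$$|d_j|\le q^{(2+o(1))k_*-j}.\tag{17}$$

Finally write $\chi_{2j}=\sum_{i\le j}c_ih_i/\sqrt{(2i)!}$, so that $\Delta_j=\sum_ic_id_i$. Equation (13) with $t=t'$ and $w=1/7$ gives $\chi_{2j}(t)^2\le C\,49^je^{-3t^2/4}$. Hence $\sum_ic_i^2=\int_0^\infty\chi_{2j}^2/G\le C\,49^j$. It follows that $|\Delta_j|\le q^{(2\delta+o(1))k_*}$ in the stated range. ∎

*Proof of Theorem 2.* By passing to subsequences we may assume that $\epsilon$ converges. Then $V_\lambda$ converges uniformly, $0\le V_\lambda\le Ce^{-c\lambda^2}$, and $\bar V$ has a positive limit. For any finite positive measure $\rho$ with $g_\rho>0$, Eq. (2) reads
$$K(\rho/|\rho|)=\frac{|\rho|V_\rho+N\|r_\rho\|^2}{g_\rho^2}.\tag{18}$$

Suppose that $\Delta_j\to0$ for each fixed $j$. Then all even moments of $G(\lambda/s)\rho(d\lambda)$ converge to those of $G(\lambda/s)d\lambda$. The Gaussian law is determined by its moments, so $\rho$ converges vaguely on $[0,\infty)$ to Lebesgue measure. In particular $V_\rho\ge\bar V-o(1)$.

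*Upper bound.* Take $k=\lceil(1+\delta)k_*\rceil$, and let $\rho$ give the point $sz_i$ the mass $s\rho_k(\{z_i\})$. By (14), $\Delta_j=0$ for $j<2k$. Lemma 3 gives $g_\rho\to1$ and $N\|r_\rho\|^2\to0$. Vague convergence and the bound $\rho([0,\lambda])\le C(1+\lambda)$ give $V_\rho=\bar V+o(1)$. By Lemma 2, $|\rho|\sim\sqrt{1+\delta}\,L$.

Rounding the weights of $\rho/|\rho|$ to multiples of $1/N$ changes $g_\rho$, $V_\rho$ and $\sqrt Nr_\rho$ by $O(k|\rho|/\sqrt N)=o(1)$. Since $\delta$ is arbitrary, (18) gives $K_{\min}\le(1+o(1))\bar VL$.

*Lower bound.* Let $\mu$ be any probability measures with $K(\mu)\le k_*$. By the upper bound, optimal designs satisfy this for large $N$. Put $\rho=\mu/g_\mu$. Then $g_\rho=1$ and $N\|r_\rho\|^2\le k_*$, and Lemma 1 gives $|\rho|\le Ck_*^2$. So part 2 of Lemma 3 applies, and in particular $V_\rho\ge\bar V-o(1)$.

Take $k=\lfloor(1-\delta)k_*\rfloor$. By Lemma 2, the $2k$ coefficients of $f_i^\pm$ in the basis $\chi_{2j}$ are $O(k^2)$. Hence $\rho(f_i^\pm(\cdot/s))=s\int_0^\infty f_i^\pm+o(1)$, and uniformly in $i$,
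$$\rho([0,sz_i])=sz_i+O(k^{1/6}).$$
The gaps between the $z_i$ are $o(L)$, $sz_k\sim\sqrt{1-\delta}\,L$, and $\delta$ is arbitrary. Therefore
$$\rho([0,xL])=(x+o(1))L\qquad(0\le x<1).\tag{19}$$

It follows that $K(\mu)\ge|\rho|V_\rho\ge(1-o(1))\bar VL$. For optimal arrays the upper bound forces $|\rho|\sim L$, and (19) then gives the uniform limit. ∎

Although the optimal thresholds are asymptotically uniform, spacing them evenly can lose an unbounded factor.

**Corollary.** *In the bounded case with $\epsilon$ fixed, any arrays with $\lambda_i=i\Lambda/N$, where $\Lambda>0$ may depend on $N$, have $K\ge(\bar V-o(1))\sqrt{\log N}$.*

*Proof.* Since $k_*\gg\sqrt{\log N}$, we may assume $K\le k_*$ and take $\rho=\mu/g_\mu$ as above. Equation (17) gives $|\mu(h_1)|\le N^{-1/2+o(1)}$. The function $h_1=G''$ has bounded variation, so the Riemann sum $\mu(h_1)$ equals $-G(\Lambda)+O(1/N)$. Thus $\Lambda^2\ge(1-o(1))\log N$.

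The function $g_\lambda$ decreases and has integral 1, so $g_\mu\le1/\Lambda$. Hence $K\ge|\rho|V_\rho\ge\Lambda(\bar V-o(1))$. ∎

**Remark.** The model of Ref. [3] also permits unequal noise variances. Giving elements additional independent symmetric noise $\eta$ cannot improve the asymptotic value of $K_{\min}$ in either theorem. Such an element has mean $\mathbb E_\eta m_{|\lambda+\eta|}(x)$ and second moment $\mathbb E_\eta[Q(\lambda+\eta-x)+Q(\lambda+\eta+x)]$. By monotonicity of $Q$ and Jensen's inequality, its variance is at least $\mathbb E_\eta v_{|\lambda+\eta|}(x)$. The noise figure is therefore at least $K(\mu)$ for some probability measure $\mu$, and both lower bounds were proved for arbitrary $\mu$.

## IV. Numerical values

The table lists the first four designs $\mu_{n,0}$. The entries are evaluations of the reduced problem, not simulations, and no proof depends on them.

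| $n$ | Range of $N$ | Thresholds | Fractions of elements | $K_{n,0}$ |
|---|---|---|---|---|
| 0 | $N\ll\epsilon^{-6}$ | 0.612 | 1 | 1.235 |
| 1 | $\epsilon^{-6}\ll N\ll\epsilon^{-10}$ | 1 | 1 | 1.355 |
| 2 | $\epsilon^{-10}\ll N\ll\epsilon^{-14}$ | 0.56, 1.98 | 0.41, 0.59 | 2.20 |
| 3 | $\epsilon^{-14}\ll N\ll\epsilon^{-18}$ | $\sqrt{3\mp\sqrt6}=0.742,\ 2.334$ | 0.461, 0.539 | 2.35 |

The first row is the regime of Ref. [3]. When $\kappa_0N\epsilon^6\to\tau$, the common threshold tends to the minimizer of
$$\frac{Q(\lambda)}{2\phi(\lambda)^2}+\tau(\lambda^2-1)^2 ,$$
which moves from 0.612 to 1 as $\tau$ grows.

Equation (6) gives $\tau_1\approx0.077$. For a Gaussian input with $\epsilon\to0$, equal thresholds are therefore exactly optimal if $N\epsilon^{10}$ tends to a limit below $120\tau_1\approx9.3$. If it tends to a finite limit above that value, every optimal array has two groups.

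For a Gaussian input with $\epsilon=1$, Theorem 2 gives $1-\max C_1^2\sim c\sqrt{\log N}/N$ with $c\approx1.16$.

## V. Conclusion

For weak inputs, the optimal bithreshold array cancels one more order of distortion each time $N$ gains a factor $\epsilon^{-4}$, and each cancellation strictly raises the noise figure. A new group of identical elements appears at every second step. On alternate steps the limiting thresholds are Hermite zeros. The waveform affects only the constants $\kappa_n$ that locate the transitions.

For the fixed inputs of Theorem 2 the noise figure grows without bound. No choice of thresholds then makes $1-C_1^2$ decay as fast as $1/N$, and Eqs. (10)–(12) give the exact asymptotic loss.

These results are asymptotic, and for small $\epsilon$ the higher steps require very large arrays. They concern Gaussian noise and the power norm, which measures the quality of a linear readout. At the critical points $(2k-1,\tau_k)$ we have identified the limiting design, but not the exact number of groups at finite $N$.
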